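\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{How Much Clustering Does Equilibrium Force?\\
A Square-Root Law for Affiliation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the affiliation game of Borgs, Chayes, Ding and Lucier, agents pay to host events, and two agents become linked if they meet often enough. Let $\gamma$ be the benefit of a link divided by the cost of an invitation. Those authors showed that connected equilibria of average degree $d$ have clustering coefficient $\Omega(1/d)$, and that for fixed $\gamma<1$ this is tight up to a factor depending on $\gamma$. The gap between their bounds is unbounded near the critical value $\gamma=1$.

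We determine the dependence on $\gamma$. Suppose that $0<\gamma\le1$, that the fixed cost of an event is at most a constant multiple of the cost of an invitation, and that $d$ exceeds a suitable constant multiple of $1/\gamma$. Among connected equilibria with minimum degree at least two and average degree at most $d$, the least clustering coefficient has order
\[
\frac{1}{\gamma\sqrt{d+(1-\gamma)d^2}}\,.
\]
As $d\to\infty$ and $\gamma\to1$, this formula is asymptotically exact if $(1-\gamma)d$ tends to $0$ or to $\infty$. In the window $1-\gamma\asymp1/d$ it is correct up to a factor asymptotically between $\sqrt{3/4}$ and $\sqrt{9/8}$.
\end{abstract}

\section{Introduction}

Friends of the same person tend to be friends with each other. A strategic account of this fact should explain why triangles appear even when nobody is rewarded for them. Borgs, Chayes, Ding and Lucier \cite{BCDL} gave such an account. In their game an agent pays $b+c\ell$ for an event with $\ell$ guests, agents who meet at total rate at least one are linked, and each link is worth $a$ to both ends. Benefits depend only on degrees, and yet the equilibria are clustered.

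The main parameter is $\gamma=a/c$. For $\gamma>1$ and small $b$, the only equilibrium network is complete. For $\gamma<1$, every equilibrium with average degree $d$ and minimum degree at least two has clustering coefficient at least $1/d$ \cite[Theorem 4.7 and the following remark]{BCDL}. In the other direction, there are equilibria with clustering coefficient about $(k-2)/d$ whenever $1/k<\gamma<1-1/k$ \cite[Theorem 4.8]{BCDL}. Near the transition, then, the best constant in front of $1/d$ was known only to lie between $1$ and roughly $1/(1-\gamma)$. The lower bound does not detect the transition at all.

In this paper we show that the truth is the geometric mean of these two values, until $1-\gamma$ falls to order $1/d$. From there on, the clustering forced by equilibrium has order $1/\sqrt d$.

\paragraph{Results}
Let $\cE^*$ be the infimum of the clustering coefficient over connected equilibrium networks with minimum degree at least two and average degree at most $d$. We assume that $0<\gamma\le1$ and $0<b/c\le B$, for an arbitrary constant $B$. In particular, we do not need the convention of \cite{BCDL} that $b$ is arbitrarily small. As $d\to\infty$ and $\gamma\to1$, we prove (Theorem \ref{thm.sharp}) that
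\[
\cE^*\sim\frac{1}{d\sqrt{1-\gamma}}\quad\text{if }(1-\gamma)d\to\infty,
\qquad\qquad
\cE^*\sim\frac1{\sqrt d}\quad\text{if }(1-\gamma)d\to0 .
\]
Between these regimes we do not find the exact constant, but our bounds differ by a factor of at most $\sqrt{3/2}+o(1)$. For all $0<\gamma\le1$ and $d\ge(B+2)/\gamma$, the order of $\cE^*$ is $1/(\gamma\sqrt{d+(1-\gamma)d^2})$, with constants depending only on $B$ (Theorem \ref{thm.order}). Allowing vertices of degree one costs at most a factor of two in the lower bounds (Remark \ref{rem.leaves}).

The lower bound comes from an inequality on the numbers of common neighbors of the edges (Theorems \ref{thm.edges} and \ref{thm.edges2}). Near $\gamma=1$, two agents who meet even occasionally will pay to complete their link. A host therefore cannot contribute much to many edges without causing their ends to become adjacent.

The matching upper bound needs a new kind of equilibrium. For small $b$ it cannot be attained by hosts whose events are nested, although nested events always provide a best response (Remark \ref{rem.nested}). Our hosts invite their different circles of friends in changing combinations. Every host must also have a guest who attends all of her events, and we arrange for a bounded number of agents to play this role for the whole network.

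\paragraph{Related Work}
The closest results are the two bounds of \cite{BCDL} quoted above, and we know of no later improvement to either. We use that paper's analysis of best responses and its theorem on local bridges. Our construction starts from its idea of placing cliques along a hypergraph of large girth.

Affiliation networks go back to Breiger \cite{Breiger}. Random versions were studied by Lattanzi and Sivakumar \cite{LS} and by Bloznelis \cite{Bloz}, who relates clustering to degree in random intersection graphs. Among strategic models, Brautbar and Kearns \cite{BK} put clustering into the utility function, Bil\`o et al.\ \cite{Bilo} model links formed through recommendations, and Fershtman and Persitz \cite{FP} let agents choose club memberships. These are different games and give no bounds for the one studied here.

Our second-moment step is the argument behind the Johnson bound \cite{Johnson}. The use of reciprocal local weights is in the spirit of the Caro--Wei bound (see \cite{AS}).

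\section{The Event Game}

We recall the game of \cite{BCDL}. There is a set $V$ of $n$ agents. A strategy of $h\in V$ is a finite list of \emph{events} $P\subseteq V$, each with a rate $r_P>0$. We call $h$ the \emph{host} of these events, and their other members the \emph{guests} of $h$. A guest who attends all of them is a \emph{regular} of $h$. Let $R_h$ be the total rate of the events of $h$, and let $m_h(A)$ be the total rate of those that contain the set $A$. The \emph{meeting rate} of distinct agents $u,v$ is
\[
M_{u,v}=\sum_{h\in V}m_h(\{u,v\}).
\]
The network $G=(V,E)$ has the edge $uv$, written $u\sim v$, when $M_{u,v}\ge1$.

\paragraph{Utilities}
We divide all utilities by $c$ and put
\[
\gamma=a/c,\qquad \beta=b/c,\qquad \delta=1-\gamma .
\]
Throughout, $0<\gamma\le1$ and $\beta>0$. An agent $h$ of degree $d_h$ has utility
$\gamma d_h-\sum_P r_P(|P\setminus\{h\}|+\beta)$, where the sum is over her own events.

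\paragraph{Stability and clustering}
A strategy profile is \emph{stable} if it is a Nash equilibrium, and its network is then \emph{supportable}. If $d_u\ge2$, let $\cE_u$ be the fraction of pairs of neighbors of $u$ that are adjacent. The \emph{clustering coefficient} $\cE(G)$ is the average of $\cE_u$ over these vertices. Let $\cE^*=\cE^*(d,\gamma,\beta)$ be the infimum of $\cE(G)$ over connected supportable graphs, of any size, with minimum degree at least two and average degree at most $d$.

For an edge $e$, let $K_e$ consist of the two ends of $e$ and their common neighbors, and let $k_e=|K_e|$. Thus $e$ lies in $k_e-2$ triangles. For edges $e$ and $f$, the set $e\cup f$ is a clique if and only if $f\subseteq K_e$. We write $x_+=\max\{x,0\}$.

\section{Conditions for Stability}

We need one list of necessary conditions and one of sufficient conditions. Both rest on the observation behind \cite[Theorem 3.1]{BCDL}. Given numbers $x_u\ge0$, the least cost at which $h$ can arrange $m_h(\{h,u\})\ge x_u$ for all $u\ne h$ is
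\begin{equation}\label{eq.cost}
\sum_u x_u+\beta\max_u x_u .
\end{equation}
Indeed, the total rate must be at least $\max_u x_u$, and equality is attained by the nested events $\{h\}\cup\{u:x_u\ge s\}$, $0<s\le\max_u x_u$.

Apart from the summed form of (iv), the following statements are essentially in \cite{BCDL}. We give proofs because we need them for all $\beta>0$ and for $\gamma=1$.

\begin{fact}\label{fact.nec}
Every stable profile has the following properties.
\begin{enumerate}
\item[(i)] Each event contains its host, and each guest is adjacent to the host.
\item[(ii)] Each agent $h$ who holds events has a regular, and $R_h<\gamma$.
\item[(iii)] For each edge $e$, we have $m_h(e)=0$ unless $h\in K_e$. Hence $k_e>1/\gamma$.
\item[(iv)] For each $u$, we have $\sum_{v\ne u,\,v\not\sim u}(M_{u,v}-\delta)_+\le\beta$.
\item[(v)] Each vertex lies in at most one edge $e$ with $k_e=2$.
\end{enumerate}
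\end{fact}

\begin{proof}
A host saves money and loses no link by cancelling an event she does not attend, or by dropping a guest who is not her neighbor. This proves (i).

Put $x_u=m_h(\{h,u\})$. Then $h$ pays $\sum_u x_u+\beta R_h$, so \eqref{eq.cost} forces $R_h=\max_u x_u$, and there is a regular. If there are $t$ regulars, setting their rates to zero in \eqref{eq.cost} saves more than $tR_h$ and loses at most $t\gamma$. This proves (ii). Part (iii) follows from (i) and (ii).

For (iv), let $u$ add nested events that invite each non-neighbor $v$ with $M_{u,v}>\delta$ at rate $1-M_{u,v}$. Each such $v$ yields a net gain of $M_{u,v}-\delta$, and the added fixed cost is at most $\beta$.

For (v), suppose that $k_{uv}=k_{uv'}=2$ with $v\ne v'$. Only $u$ and $v$ contribute to $M_{u,v}$, each less than one, so $u$ holds events. Let $y$ be a regular of $u$. By symmetry we may assume $y\ne v$. Then $y\not\sim v$, and $m_u(\{v,y\})=m_u(\{u,v\})$. If $v$ adds $y$ to each of her events that contains $u$, she gains the link $vy$ at cost $m_v(\{u,v\})<\gamma$. This is a contradiction.
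\end{proof}

\begin{lemma}\label{lem.suff}
A profile in which each event contains its host is stable provided that
\begin{enumerate}
\item[(a)] $M_{h,u}=1$ whenever $u$ is a guest of $h$;
\item[(b)] $M_{u,v}\le\delta$ whenever $u\not\sim v$;
\item[(c)] each $h$ who holds events has $t_h\ge1$ regulars, and $t_h(\gamma-R_h)\ge\beta R_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $h$, let $I$ be her set of guests, and put $g_u=1-\sum_{h'\ne h}m_{h'}(\{h,u\})$. An agent with $g_u\le0$ is linked to $h$ whatever $h$ does. The other agents are her guests, for whom $g_u=m_h(\{h,u\})\le R_h<\gamma$, and her non-neighbors, for whom $g_u\ge\gamma$. Ignoring the free links, a strategy that links $h$ to a set $S$ of these other agents earns at most
\[
f(S)=\sum_{u\in S}(\gamma-g_u)-\beta\max_{u\in S}g_u,\qquad f(\emptyset)=0 .
\]
Her present strategy earns $f(I)$. Removing non-neighbors from $S$ does not decrease $f$, so suppose that $S\subseteq I$ and $I\neq\emptyset$. If $S$ contains a regular, then $f(S)\le f(I)$ because the two maxima agree. Otherwise $f(I)-f(S)\ge t_h(\gamma-R_h)-\beta R_h\ge0$.
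\end{proof}

\section{Clustering Forced by Stability}

We now state the main results. Their lower bounds are proved in this section and their upper bounds in Section \ref{sec.construction}. Put
\[
\lambda=\delta d,\qquad \Phi=\sqrt{d+\delta d^2}=\sqrt{d(1+\lambda)} .
\]

\begin{theorem}\label{thm.sharp}
Fix $B>0$. Let $d\to\infty$ and $\gamma\to1$, at any relative speed, with $\gamma\le1$ and $0<\beta\le B$. Then
\[
\sqrt{3/4}-o(1)\ \le\ \Phi\,\cE^*\ \le\ \sqrt{9/8}+o(1).
\]
If in addition $\lambda\to0$ or $\lambda\to\infty$, then $\Phi\,\cE^*\to1$.
\end{theorem}

\begin{theorem}\label{thm.order}
For each $B>0$ there is $C_B$ such that, whenever $0<\gamma\le1$, $0<\beta\le B$ and $d\ge(B+2)/\gamma$,
\[
1/C_B\ \le\ \gamma\,\Phi\,\cE^*\ \le\ C_B .
\]
\end{theorem}

\subsection{Edges with Few Common Neighbors}

Fix a stable profile, a host $h$, a set $F$ of edges, and weights $w_e\ge0$. The rates of $h$ form a measure of total mass $R_h\le1$ on her events. Applying Cauchy--Schwarz to the function $P\mapsto\sum_{e\in F,\,e\subseteq P}w_e$ gives
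\begin{equation}\label{eq.cs}
\Big(\sum_{e\in F}w_e\,m_h(e)\Big)^2\le\sum_{e,f\in F}w_ew_f\,m_h(e\cup f).
\end{equation}
Suppose that $w_e\le2/k_e^2$ for all $e$. For a given $e$, at most $\binom{k_e}2$ edges $f$ make $e\cup f$ a clique. Using $w_ew_f\le(w_e^2+w_f^2)/2$ and symmetry, we obtain
\begin{equation}\label{eq.clique}
\sum_{\substack{e,f\in F\\ e\cup f\text{ a clique}}}w_ew_f\,m_h(e\cup f)
\le\sum_{e\in F}w_e^2\binom{k_e}2m_h(e)\le\sum_{e\in F}w_e\,m_h(e).
\end{equation}

\begin{theorem}\label{thm.edges}
In a supportable graph on $n$ vertices, every set $F$ of edges satisfies
\[
\sum_{e\in F}\frac2{k_e^2}\ \le\ n+\sqrt{\delta+\beta}\,\sum_{e\in F}\frac2{k_e}\,.
\]
\end{theorem}

\begin{proof}
Let $w_e=2/k_e^2$ and $F_h=\{e\in F:h\in K_e\}$, and put
\[
S_h=\sum_{e\in F_h}w_e\,m_h(e),\qquad W_h=\sum_{e\in F_h}w_e .
\]
If $e\cup f$ is not a clique, then $m_h(e\cup f)\le\delta+\beta$ by Fact \ref{fact.nec}(iv). So \eqref{eq.cs} and \eqref{eq.clique} give $S_h^2\le S_h+(\delta+\beta)W_h^2$, and hence
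\[
S_h\le1+\sqrt{\delta+\beta}\;W_h .
\]
Now sum over $h$. Every edge has meeting rate at least one, so $\sum_hS_h\ge\sum_{e\in F}w_e$ by Fact \ref{fact.nec}(iii). Also $\sum_hW_h=\sum_{e\in F}k_ew_e$.
\end{proof}

Taking $F=\{e:k_e\le k\}$ shows that the scarcity of local bridges extends to all edges with few common neighbors.

\begin{cor}
If $k\sqrt{\delta+\beta}<1$, then a supportable graph has at most $nk^2/(2-2k\sqrt{\delta+\beta})$ edges that lie in at most $k-2$ triangles.
\end{cor}

Theorem \ref{thm.edges} suffices for our main results when $\beta$ is arbitrarily small, as in \cite{BCDL}. To handle every bounded $\beta$ we remove it from the square root, using the full strength of Fact \ref{fact.nec}(iv). The proof is in Appendix A.

\begin{theorem}\label{thm.edges2}
For all $B,\eps>0$ there are $L,\delta_0>0$ such that, if $\beta\le B$ and $\delta\le\delta_0$, every supportable graph satisfies
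\[
\sum_{e\in E}\frac2{(k_e+L)^2}\ \le\ (1+\eps)\Big(n+\sqrt\delta\,\sum_{e\in E}\frac2{k_e+L}\Big).
\]
\end{theorem}

\subsection{From Edges to the Clustering Coefficient}

A large number of triangles does not by itself imply a large clustering coefficient, since the triangles might be concentrated on a few vertices. The reciprocal sums above avoid this difficulty, because they control the harmonic mean of the $\cE_u$.

\begin{lemma}\label{lem.convert}
Let $G$ be supportable, with minimum degree at least two and average degree at most $d$. For $L\ge0$ define $X>0$ by $X^2=\frac dn\sum_{e}2/(k_e+L)^2$. Then
\begin{equation}\label{eq.convert}
\frac1n\sum_e\frac2{k_e+L}\le X
\qquad\text{and}\qquad
\cE(G)\ge\frac1X-\frac{(L+2)(L+3)}d\,.
\end{equation}
Moreover,
\begin{equation}\label{eq.easy}
\cE(G)\ge\frac{\max\{1,\lfloor1/\gamma\rfloor-1\}}d\ge\frac1{3\gamma d}\,.
\end{equation}
\end{lemma}

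\begin{proof}
The first inequality in \eqref{eq.convert} is Cauchy--Schwarz, since $2|E|\le nd$.

Put $j_e=\max\{k_e-2,1\}$. For a vertex $u$ let $T=\sum_{e\ni u}(k_e-2)=\cE_u\,d_u(d_u-1)$. By Fact \ref{fact.nec}(v) we have $T\ge d_u-1$ and $\sum_{e\ni u}j_e\le T+1\le Td_u/(d_u-1)=\cE_ud_u^2$. Cauchy--Schwarz then gives $\sum_{e\ni u}1/j_e\ge1/\cE_u$. By convexity,
\begin{equation}\label{eq.harmonic}
\frac1{\cE(G)}\le\frac1n\sum_u\frac1{\cE_u}\le\frac1n\sum_e\frac2{j_e}\,.
\end{equation}
Since $k_e\ge\lfloor1/\gamma\rfloor+1$, this proves \eqref{eq.easy}.

Next let $C=(L+2)(L+3)$. We have $k_e+L-j_e\le L+2$ and $k_e+L\le(L+3)j_e$, so
\[
\frac1{j_e}\le\frac1{k_e+L}+\frac C{(k_e+L)^2}\,.
\]
Thus \eqref{eq.harmonic} gives $\cE(G)\ge1/(X+CX^2/d)\ge1/X-C/d$.
\end{proof}

\begin{cor}\label{cor.explicit}
Every supportable graph with minimum degree at least two and average degree at most $d$ satisfies
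\[
\cE(G)\ge\frac1{\sqrt d+d\sqrt{\delta+\beta}}-\frac6d\,.
\]
\end{cor}

\begin{proof}
Take $L=0$. Theorem \ref{thm.edges} and \eqref{eq.convert} give $X^2\le d+d\sqrt{\delta+\beta}\,X$, so $X\le\sqrt d+d\sqrt{\delta+\beta}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm.sharp} and \ref{thm.order}]
Fix $\eps>0$, take $L$ and $\delta_0\le1/2$ from Theorem \ref{thm.edges2}, and put $C=(L+2)(L+3)$. For $\delta\le\delta_0$, that theorem and \eqref{eq.convert} give $X^2\le(1+\eps)(d+d\sqrt\delta\,X)$. The positive root of $\Psi^2=d+d\sqrt\delta\,\Psi$ is
\[
\Psi=\tfrac12\sqrt d\,\big(\sqrt\lambda+\sqrt{\lambda+4}\big).
\]
It follows that $X\le(1+\eps)\Psi$, and so
\begin{equation}\label{eq.lower}
\cE^*\ge\frac1{(1+\eps)\Psi}-\frac Cd\,.
\end{equation}
By Cauchy--Schwarz, $(\sqrt\lambda+\sqrt{\lambda+4})^2\le(\frac13+1)(3\lambda+\lambda+4)$, that is, $\Psi\le\sqrt{4/3}\,\Phi$. Also $\Psi/\Phi\to1$ when $\lambda\to0$ or $\lambda\to\infty$. In the limit of Theorem \ref{thm.sharp} we have $\Phi/d\to0$, so the term $C/d$ is negligible. As $\eps$ is arbitrary, the lower bounds of that theorem follow.

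For Theorem \ref{thm.order} take $\eps=1/2$. If $\delta\le\delta_0$, then \eqref{eq.lower} and the bound $\cE^*\ge1/d$ from \eqref{eq.easy} give $(C+1)\cE^*\ge1/(2\Phi)$. This suffices because $\gamma\ge1/2$. If $\delta>\delta_0$, then \eqref{eq.easy} gives $\gamma\Phi\cE^*\ge\sqrt{\delta_0}/3$.
\end{proof}

\begin{remark}\label{rem.leaves}
In a connected supportable graph with $n\ge3$, Fact \ref{fact.nec}(v) shows that at least half of the vertices have degree two or more, as noted in \cite{BCDL}. Averaging over these vertices at most doubles the right side of \eqref{eq.harmonic}. So all our lower bounds, divided by two, hold for such graphs.
\end{remark}

\begin{remark}\label{rem.nested}
Suppose that the events of each host are nested. Then $m_h(e\cup f)=\min\{m_h(e),m_h(f)\}$, so the edges with $m_h(e)>\delta+\beta$ lie in a single clique, and their weights $2/k_e^2$ sum to at most one. Hence $S_h\le1+(\delta+\beta)W_h$, and Corollary \ref{cor.explicit} holds with $\delta+\beta$ in place of $\sqrt{\delta+\beta}$. For arbitrarily small $\beta$, the factor $1/(1-\gamma)$ in the upper bound of \cite{BCDL} is therefore of the right order among nested profiles.
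\end{remark}

\section{Networks with Little Clustering}\label{sec.construction}

A \emph{$(k,D)$-system} is a finite set of agents, labeled from $\{1,\dots,k\}$, together with $D$ partitions of this set into \emph{blocks}. We require that each block contain exactly one agent of each label, and that the incidence graph of agents and blocks be connected and have no cycle of length at most eight. Two distinct agents are \emph{mates} if they share a block. The condition on cycles has three consequences:
\begin{itemize}
\item two mates share exactly one block;
\item every common mate of two mates lies in that block;
\item two agents who are not mates have at most one common mate.
\end{itemize}
A single block is a $(k,1)$-system. For more partitions we use a standard covering construction.

\begin{fact}\label{fact.system}
For all $k,D\ge2$ there are arbitrarily large $(k,D)$-systems.
\end{fact}

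\begin{proof}
Given a graph $\Gamma$, define a graph on $V(\Gamma)\times\mathbb Z_2^{E(\Gamma)}$ by joining $(u,z)$ to $(v,z+\mathbf 1_{uv})$ for each edge $uv$. The projection to $\Gamma$ is a bijection on each neighborhood. A cycle projects to a closed non-backtracking walk that uses every edge an even number of times, so the girth at least doubles. Start from the complete bipartite graph $K_{k,D}$, repeat this operation, and take a connected component. The vertices over the side of size $k$ are the agents, and the others are the blocks. The component contains a cycle, so its size grows with the girth.
\end{proof}

Away from $\gamma=1$ we can use the construction of \cite[Theorem 4.8]{BCDL}, with the events of each host merged into one.

\begin{fact}\label{fact.simple}
Let $k\ge3$ and $D(k-1)(k\gamma-1)\ge\beta$. If $D=1$ or $1/k\le\delta$, there is a connected supportable graph that is regular of degree $D(k-1)$ and has $\cE(G)=(k-2)/(D(k-1)-1)\le1/D$.
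\end{fact}

\begin{proof}
In a $(k,D)$-system, let each agent hold one event for herself and all her mates, at rate $1/k$. Mates meet at rate one, and other pairs at rate at most $1/k$. Apply Lemma \ref{lem.suff}.
\end{proof}

\begin{remark}
For fixed $\gamma\le2/3$ and $\beta>0$, taking $k=\max\{3,\lfloor1/\gamma\rfloor+1\}$ and comparing with \eqref{eq.easy} gives $\lim_{d\to\infty}d\,\cE^*=\max\{1,\lfloor1/\gamma\rfloor-1\}$.
\end{remark}

Near $\gamma=1$ we want much smaller blocks. If a host invited each of her blocks independently at rate $1/k$, two blocks would meet only at rate about $1/k^2$, which would allow $k\approx\delta^{-1/2}$. But such a host has no regular, so the profile is unstable for every $\beta>0$. Nor can all hosts share one regular. They would meet that agent so often at each other's events that none of them would pay to invite her. We resolve this by coloring the hosts. Hosts of one color share their regulars and almost never invite each other. Most of the links between them are paid for by the other colors.

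Let $\psi$ be the piecewise linear function with $\psi(j)=j(j-1)$ at the integers $j\ge0$, so that
\[
\psi(x)=2jx-j(j+1)\qquad\text{for }j\le x\le j+1 .
\]
On this interval $\psi(x)/x^2$ has derivative $2j(j+1-x)/x^3$. Hence $\psi(x)/x^2$ is nondecreasing for $x>0$.

\begin{theorem}\label{thm.construction}
Let $q\ge4$, $s\ge2$, $t\ge1$ and $D\ge q$ be integers, and put
\[
k=qs,\quad \rho=\frac1{k-2s+2},\quad x=\frac{D\rho}{1-1/q},\quad R=1-\frac1q+\frac1k,\quad \Delta=(D+1)(k-1).
\]
Suppose that $\psi(x)\le\delta D^2$ and $t(\gamma-R)\ge\beta R$. Then there is a connected supportable graph $G$ with minimum degree at least two, average degree at most $\Delta+2qt$, and
$\cE(G)\le(k+2qt)/\Delta$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: The agents.}
Take a $(k,D+1)$-system with $N\ge qt\Delta$ agents, whom we call \emph{ordinary}, and number its partitions $0,\dots,D$. Split the labels into $q$ colors of $s$ labels each, so that each block has $s$ agents of each color. Add $t$ new agents of each color, called \emph{hubs}. The hubs hold no events.

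\smallskip
\noindent\textbf{Step 2: The events.}
Note that $0<x\le D$. Choose a random set $\mathbf J\subseteq\{1,\dots,D\}$ as follows. Its size is $\lfloor x\rfloor$ or $\lceil x\rceil$, with mean $x$, and given its size it is uniform. For $i\ne j$,
\[
\mathbb P(j\in\mathbf J)=\frac xD,\qquad \mathbb P(i,j\in\mathbf J)=\frac{\psi(x)}{D(D-1)}\,.
\]
Let $h$ be ordinary. For $1\le j\le D$, let $Q_j$ consist of the members of her block in partition $j$ whose color differs from hers. Every event of $h$ contains $h$ and the $t$ hubs of her color. The remaining members and the rates are:
\begin{itemize}
\item her whole block in partition $0$, at rate $1/k$;
\item for each possible value $J$ of $\mathbf J$, the set $\bigcup_{j\in J}Q_j$, at rate $(1-1/q)\,\mathbb P(\mathbf J=J)$.
\end{itemize}
Thus $R_h=R$, and each $Q_j$ is invited at total rate $\rho$. Since $1-1/q\le1-1/D$, two different sets $Q_i,Q_j$ are invited together at rate at most $\psi(x)/D^2\le\delta$.

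\smallskip
\noindent\textbf{Step 3: The meeting rates.}
Two mates meet only at events hosted by members of their common block. We go through all types of pairs.
\begin{enumerate}
\item Mates in partition $0$ meet at rate $k\cdot(1/k)=1$.
\item Mates of different colors in another partition are brought together by themselves and by the $k-2s$ members of the block that have a third color. Their rate is $(k-2s+2)\rho=1$.
\item An ordinary agent meets a hub of her own color at her own events and at those of her $s-1$ mates of that color in partition $0$. The rate is $R+(s-1)/k=1$.
\item Mates of the same color in a partition $j\ge1$ meet at rate $(k-s)\rho\ge1$, as $s\ge2$.
\item An ordinary agent meets a hub of another color at rate $s/k+Ds\rho\ge(D+1)/q\ge1$.
\item Two hubs of the same color meet at rate at least $sR\ge1$. Hubs of different colors never meet.
\item Ordinary agents who are not mates have at most one common mate, and they lie in different blocks of that mate. By Step 2 they meet at rate at most $\delta$.
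\end{enumerate}
Every pair formed by a host and one of her guests is of type 1, 2 or 3, and every host has at least $t$ regulars. So Lemma \ref{lem.suff} shows that the profile is stable.

\smallskip
\noindent\textbf{Step 4: The network.}
Let $p=qt$. Each ordinary agent is adjacent to exactly her $\Delta$ mates and the $p$ hubs. Hence $G$ is connected and has minimum degree at least two. Its degree sum is $N(\Delta+2p)+p(t-1)\le(N+p)(\Delta+2p)$.

Two mates of an ordinary agent $u$ are adjacent only if they lie in the same block of $u$. Therefore
\[
\cE_u\le\frac{\Delta(k-2)+2p\Delta+p(p-1)}{(\Delta+p)(\Delta+p-1)}\le\frac{k-2+2p}\Delta\,.
\]
The hubs add at most $p/N\le1/\Delta$ to the average.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm.sharp}]
Write $\lambda=j-1+\phi$, where $j\ge1$ is an integer and $0\le\phi<1$. Put
\[
\nu=\frac{j(j+1)}{2j-\lambda}\in[j,j+1),\qquad \kappa=\sqrt{d/\nu}\,.
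\]
Then $\psi(\nu)=\lambda\nu$, so $\psi(\nu)/\nu^2=\delta\kappa^2$. Also
\begin{equation}\label{eq.ratio}
\Big(\frac{\Phi\kappa}d\Big)^2=\frac{1+\lambda}\nu=1+\frac{\phi(1-\phi)}{j(j+1)}\in\Big[1,\frac98\Big],
\end{equation}
and this quantity tends to $1$ if $\lambda\to0$ or $\lambda\to\infty$. In particular $\kappa\ge d/\Phi\to\infty$, while $\kappa\le\sqrt d$.

Fix $q\ge4$, and apply Theorem \ref{thm.construction} with
\[
t=\lceil Bq\rceil,\qquad s=\Big\lceil\frac\kappa{q-3}\Big\rceil,\qquad
D=\Big\lfloor\frac{d-2qt}{k-1}\Big\rfloor-1 .
\]
Then $s,D\to\infty$, $k\sim q\kappa/(q-3)$, $\Delta\sim d$ and $\Delta+2qt\le d$. We check the two hypotheses.

First, $(1-1/q)/\rho\ge(1-1/q)(q-2)s\ge(q-3)s\ge\kappa$, so $x\le D/\kappa$. Since $k-1\ge\kappa$, we also have $D\le d/\kappa$, and so $x\le\nu$. By monotonicity,
\[
\psi(x)\le x^2\psi(\nu)/\nu^2=\delta\kappa^2x^2\le\delta D^2 .
\]
Second, $t(\gamma-R)\to t/q\ge B$, whereas $\beta R\le BR\to B(1-1/q)$. So the second hypothesis holds eventually.

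We conclude that $\cE^*\le(1+o(1))\frac q{q-3}\cdot\frac\kappa d$. Since $q$ is arbitrary, the result follows from \eqref{eq.ratio}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm.order}]
By Theorem \ref{thm.sharp} there are $d_1,\delta_1>0$, depending only on $B$, such that $\Phi\cE^*\le2$ when $d\ge d_1$ and $\delta\le\delta_1$. Let $k=\lceil\max\{(B+2)/\gamma,1/\delta_1\}\rceil$. Note that $\gamma k=O_B(1)$ and $\Phi\le\sqrt2\,d$.

If $\delta>\delta_1$ and $d\ge k$, then Fact \ref{fact.simple} with $D=\lfloor d/(k-1)\rfloor$ gives $\cE^*\le2k/d$, as required. In all remaining cases $d\le\max\{d_1,k\}$, so $\gamma\Phi=O_B(1)$, and it is enough to know that $\cE^*\le1$. This holds because the complete graph on $\lceil(B+2)/\gamma\rceil$ vertices has degree at most $d$ and is supportable by Fact \ref{fact.simple}.
\end{proof}

\section{Future Directions}

The exact constant remains open when $(1-\gamma)d$ tends to a limit $\lambda\in(0,\infty)$. Our construction shows that $d\,(\cE^*)^2$ is asymptotically at most $1/\nu$, which is the linear interpolation of $1/(1+\lambda)$ between integer values of $\lambda$. The corners arise because each event involves a whole number of blocks. Does the true scaling function have them too?

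We have also not determined the asymptotic value of $d\,\cE^*$ for an individual $\gamma\in(2/3,1)$, nor the best constants when vertices of degree one are allowed.

Finally, Remark \ref{rem.nested} shows that the way hosts choose among equally cheap strategies changes the critical exponent from $1/2$ to $1$. It would be interesting to know which exponent is selected by natural best-response dynamics.

\appendix
\section*{Appendix A}

\begin{proof}[\emph{\textbf{Proof of Theorem \ref{thm.edges2}}}]
Let $\theta>0$ and $L\ge\max\{B,4/\sqrt\theta\}$ be constants to be chosen later. Put
\[
w_e=\frac2{(k_e+L)^2},\qquad \Omega=\sum_{e\in E}w_e,
\qquad\text{so that}\qquad w_e(k_e+B)\le\frac2L\,.
\]
For agents $h,u$ and an edge $uv$, define
\[
z_h(u)=\sum_{v'\ne u,\,v'\not\sim u}\big(m_h(\{u,v'\})-\delta\big)_+,\qquad z_h(uv)=z_h(u)+z_h(v).
\]
The function $r\mapsto(r-\delta)_+$ is superadditive on $[0,\infty)$. So Fact \ref{fact.nec}(iv) gives
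\begin{equation}\label{eq.budget}
\sum_hz_h(u)\le B\qquad\text{for every }u .
\end{equation}
Call $h$ \emph{heavy} for $u$ if $z_h(u)>\theta$. At most $B/\theta$ hosts are heavy for any given $u$. Let $F_h$ be the set of edges $e$ such that $h\in K_e$ and $h$ is heavy for neither end of $e$. Put
\[
S_h=\sum_{e\in F_h}w_em_h(e),\quad W_h=\sum_{e\in F_h}w_e,\quad
U_h=\sum_{e\in F_h}w_e^{3/2},\quad Z_h=\sum_{e\in F_h}w_ez_h(e).
\]

\smallskip
\noindent\textbf{Step 1: Heavy hosts contribute little.}
Fix any $h$ and $u$, and put $\sigma=\sum_{v\sim u}w_{uv}m_h(\{u,v\})$ and $A_u=\sum_{v\sim u}w_{uv}$. For neighbors $v,v'$ of $u$ let $y_{vv'}=(m_h(\{u,v,v'\})-\delta)_+$.

Given $v$, the vertices $v'$ that are equal or adjacent to $v$ lie in $K_{uv}$, and each has $y_{vv'}\le1$. The remaining $v'$ contribute at most $z_h(v)\le B$ to $\sum_{v'}y_{vv'}$. By \eqref{eq.cs} and the symmetrization used in \eqref{eq.clique},
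\[
\sigma^2\le\delta A_u^2+\sum_{v\sim u}w_{uv}^2(k_{uv}+B)\le\delta A_u^2+\frac{2A_u}L\,.
\]
Hence $\sigma\le\sqrt\delta A_u+(1+A_u)/\sqrt L$. We sum this over all $u$ and all $h$ that are heavy for $u$. Since $\sum_uA_u=2\Omega$ and every edge has meeting rate at least one,
\begin{equation}\label{eq.step1}
\Omega\le\sum_hS_h+\frac B\theta\Big(2\sqrt\delta\,\Omega+\frac{n+2\Omega}{\sqrt L}\Big).
\end{equation}

\smallskip
\noindent\textbf{Step 2: Bounding $S_h$.}
Fix $h$ and let $y_{ef}=(m_h(e\cup f)-\delta)_+$. By \eqref{eq.cs}, \eqref{eq.clique} and symmetry,
\begin{equation}\label{eq.step2}
S_h^2\le S_h+\delta W_h^2+\sum_{e\in F_h}\ \sum_{\substack{f\in F_h,\ f\not\subseteq K_e\\ w_f\le w_e}}2w_ew_fy_{ef}.
\end{equation}
Fix $e\in F_h$, and for $v\notin K_e$ put $\xi_v=(m_h(e\cup\{v\})-\delta)_+$. Each such $v$ is a non-neighbor of an end of $e$, so
\[
\sum_{v\notin K_e}\xi_v\le z_h(e)\le2\theta .
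\]
Also $y_{ef}\le\xi_v$ whenever $v\in f\setminus K_e$. There are two kinds of edge $f$ in \eqref{eq.step2}.

\emph{Case 1: $f$ has one end in $K_e$.} Each $v\notin K_e$ lies in at most $k_e$ such edges, so $\sum_fy_{ef}\le k_ez_h(e)$. For the given $e$ these terms total at most $2w_e^2k_ez_h(e)\le(4/L)w_ez_h(e)$. Summed over $e$, they total at most $\sqrt\theta\,Z_h$.

\emph{Case 2: $f=vv'$ has no end in $K_e$.} Then $y_{ef}^2\le\xi_v\xi_{v'}$, so $\sum_fy_{ef}^2\le z_h(e)^2/2\le\theta z_h(e)$. By the AM--GM inequality and $w_f\le w_e$,
\[
2w_ew_fy_{ef}\le\sqrt\theta\,(w_ew_f)^{3/2}+\frac{(w_ew_f)^{1/2}y_{ef}^2}{\sqrt\theta}
\le\sqrt\theta\,(w_ew_f)^{3/2}+\frac{w_ey_{ef}^2}{\sqrt\theta}\,.
\]
Summed over $e$ and $f$, these terms total at most $\sqrt\theta\,(U_h^2+Z_h)$.

Thus $S_h^2\le S_h+\delta W_h^2+\sqrt\theta\,(U_h^2+2Z_h)$. Using $\sqrt{2Z_h}\le1+Z_h$, we obtain
\begin{equation}\label{eq.host}
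S_h\le1+\sqrt\delta\,W_h+\theta^{1/4}(1+U_h+Z_h).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Summing over hosts.}
Each edge $e$ lies in at most $k_e$ of the sets $F_h$. Together with \eqref{eq.budget}, this gives
\[
\sum_hW_h\le\sum_e\frac2{k_e+L},\qquad
\sum_hU_h\le\sum_ek_ew_e^{3/2}\le2\Omega,\qquad
\sum_hZ_h\le2B\Omega .
\]
By \eqref{eq.step1} and \eqref{eq.host},
\[
\Omega\le n+\sqrt\delta\sum_e\frac2{k_e+L}+\eta\,(n+\Omega),
\qquad\text{where}\quad
\eta=(2+2B)\theta^{1/4}+\frac{2B}\theta\Big(\sqrt{\delta_0}+\frac1{\sqrt L}\Big).
\]
Choose first $\theta$ small, and then $L$ large and $\delta_0$ small, so that $\eta\le\eps/(2+\eps)$. Then $(1+\eta)/(1-\eta)\le1+\eps$, and rearranging proves the theorem.
\end{proof}

\end{document}
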